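\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Cb}{\overline{C}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bB}{\mathbf{B}}

\begin{document}

\title{On the Largest Cover and Pombra Feedback Capacity for a Given Eigenvalue Distribution of the Noise: A Characterization via Subharmonic Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how large the feedback capacity of an additive Gaussian noise channel can be when its capacity without feedback is prescribed at every power. The noise may be nonstationary. We assume that the eigenvalues of its covariance matrices have a limiting distribution with compact support in $(0,\infty)$, and that the vanishing eigenvalues contribute a finite limiting rate $\delta$. The least upper bound is a generalized water-filling formula, minimized over subharmonic functions in the plane. It is approached by time-invariant noise with a known initial state and, when $\delta=0$, by stationary noise. A version of the bound holds at every block length for every positive definite covariance, and contains the half-bit and factor-of-two bounds. When the support is an interval and an explicit phase condition holds, the formula reduces to one scalar equation, and a monotone spectrum is extremal. The condition is also necessary for this reduction if the monotone spectrum is analytic.
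\end{abstract}

\section{Introduction, Main Results, and Comparison with Known Bounds}

\subsection{The Cover and Pombra Formula and the Problem}
Consider the additive Gaussian noise (AGN) channel with noiseless feedback,
\begin{equation}
Y_t=X_t+V_t,\quad t=1,\dots,n,\qquad \frac1n\mathbf E\Big\{\sum_{t=1}^nX_t^2\Big\}\le\kappa ,
\end{equation}
where $\kappa>0$. The noise is independent of the message and need not be stationary. Let $K_n\succ0$ be the covariance matrix of $V^n$. The coding theorem of Cover and Pombra \cite{CP} is stated in terms of
\begin{equation}\label{cp}
C_n^{fb}(\kappa)=\max_{\tr(\bB K_n\bB^T+K_Z)\le n\kappa}\ \frac12\log\frac{\det\big((I+\bB)K_n(I+\bB)^T+K_Z\big)}{\det K_n},
\end{equation}
where $\bB$ is strictly lower triangular and $K_Z\succeq0$. The feedback capacity is $\lim_n\frac1nC_n^{fb}(\kappa)$ when this limit exists. Logarithms are natural.

Setting $\bB=0$ gives the nonfeedback capacity $C_n(\kappa)$. It is found by water-filling on the eigenvalues of $K_n$, whereas (\ref{cp}) also depends on the eigenvectors. Charalambous, Kourtellaris and Louka \cite{CKL} expressed (\ref{cp}) through two coupled difference Riccati equations (DREs), for time-varying partially observable state space (PO-SS) noise. They stressed two features of the problem: the noise may be nonstationary, and it matters whether its initial state is known.

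We ask how much these features can be worth. \emph{Among all Gaussian noises with the same nonfeedback capacity at every power, how large can the feedback capacity be?} The data of this problem are as follows.

\begin{definition}\label{def:profile}
Let $s_{1,n}\le\dots\le s_{n,n}$ be the eigenvalues of $K_n$, and let $\mu_n$ be their empirical distribution. Let $\mu$ be a probability measure with compact support in $(0,\infty)$, with extreme points $s_-\le s_+$, and let $0\le\delta<\infty$. The noise has \emph{profile} $(\mu,\delta)$ if
\begin{equation}
\mu_n\to\mu\ \text{ weakly},\qquad \frac1{2n}\sum_{j=1}^n\log^+\frac{s_-}{s_{j,n}}\to\delta .
\end{equation}
We call $\delta$ the \emph{defect}.
\end{definition}

For such a noise, water-filling gives
\begin{equation}
C(\kappa)=\lim_n\frac1nC_n(\kappa)=\delta+\frac12\int\log^+\frac vs\,\mu(ds),\qquad \int(v-s)^+\mu(ds)=\kappa .
\end{equation}
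Since $C(0+)=\delta$ and $C'(\kappa)=1/(2v)$, the function $C(\cdot)$ and the profile determine each other. A stationary noise whose spectral density is bounded above and away from zero has $\delta=0$, and $\mu$ is the distribution of the values of that density. A positive defect arises, for instance, when the initial state of a nonminimum phase noise is known.

\subsection{Main Results}
The answer is expressed through the following quantity.

\begin{definition}\label{def:Cb}
Let $\mathcal U$ be the set of subharmonic functions $u$ on $\mathbb C$ with $u(0)=0$ and $u(w)\le O(\log|w|)$ as $w\to\infty$. For $u\in\mathcal U$ put
\begin{equation}
M_u(r)=\max_{|w|\le r}\big\{\log|1+w|+u(w)\big\},\quad
m_u=\lim_{r\to\infty}\frac{M_u(r)}{\log r},\quad
M_u^*(y)=\sup_{r\ge0}\big\{M_u(r)-yr^2\big\},
\end{equation}
and define
\begin{equation}\label{Cb}
\Cb(\mu,\delta,\kappa)=\inf_{u\in\mathcal U,\ \lambda>0}\Big\{\lambda\kappa+\int M_u^*(\lambda s)\,\mu(ds)+m_u\delta\Big\}.
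\end{equation}
\end{definition}

If $M_u(r)$ is replaced by $\frac12\log(1+r^2)$ and $m_u$ by $1$, then (\ref{Cb}) becomes the Lagrangian form of ordinary water-filling. Our results are the following.

\begin{itemize}
\item[R1)] For every $n$ and every $K_n\succ0$, we have $\frac1nC_n^{fb}(\kappa)\le\Cb(\mu_n,0,\kappa)$. No smaller bound depends only on $\mu_n$ and $\kappa$ (Theorem~\ref{thm:block} and Remark~\ref{rem:opt}).

\item[R2)] For every profile, $\Cb(\mu,\delta,\kappa)$ is the supremum of $\limsup_n\frac1nC_n^{fb}(\kappa)$ over all noises with that profile. It is approached by white noise passed through a time-invariant filter, not necessarily rational, started at rest. If $\delta=0$, it is approached by stationary noise, so that nonstationarity does not raise the supremum (Theorem~\ref{thm:main}).

\item[R3)] If the support of $\mu$ is an interval and the phase condition (\ref{phase}) holds, then $\Cb=\log(1/x)$, where $x$ solves the scalar equation (\ref{xeq}). A noise with monotone spectrum attains this value. If that spectrum is analytic, the condition is also necessary (Theorem~\ref{thm:closed}). In particular, first-order moving average noise with coefficient in $(0,1)$ is extremal at every power. First-order autoregressive noise with coefficient in $[1/2,1)$ is extremal at no power, although its spectrum is monotone (Corollary~\ref{cor:ex}).

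\item[R4)] For PO-SS noise with a profile and uniformly bounded $\|K_n\|$, revealing the initial state $S_1$ leaves $\mu$ unchanged and adds $\lim_n\frac1nI(S_1;V^n)$ to the defect, provided this limit exists and is finite. For white noise this gives the largest possible value of the initial state in closed form (Corollary~\ref{cor:state}).
\end{itemize}

Outside the range of R3), the characterization remains variational, and we prove only that the supremum is approached.

\subsection{Relation to Past Literature}
Pinsker and Ebert \cite{Ebert} showed that feedback at most doubles the capacity, and Cover and Pombra \cite{CP} showed that it adds at most half a bit. Refinements are due to Dembo \cite{Dembo} and to Chen and Yanagi \cite{CY}. The latter proved that, for every $\alpha>0$,
\begin{equation}\label{cy}
C_n^{fb}(\kappa)\le C_n(\alpha\kappa)+\frac n2\log\Big(1+\frac1\alpha\Big),\qquad C_n^{fb}(\kappa)\le\Big(1+\frac1\alpha\Big)C_n(\alpha\kappa).
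\end{equation}
Kim \cite{Kim2P} disproved Cover's conjectured bound $C(2\kappa)$. Statements of this kind compare the feedback capacity with the function $C(\cdot)$. Within Definition~\ref{def:profile}, R2) is the best possible such comparison.

A second line of work computes the feedback capacity of one given time-invariant noise \cite{KimMA,YKT,Kim,SKH}. For stationary rational noise, the optimality of Schalkwijk--Kailath schemes is now established \cite{FS,SXH,SH}. The value $\log(1/x)$ in R3) is the familiar rate of the first-order scheme \cite{Butman,Kim,SH}. What R3) adds is that, under the phase condition, this rate bounds every noise with the same profile.

Three ideas in the proofs are borrowed. Replacing the feedback-independent input by an inner function appears, for scalar stationary spectra, in \cite{Kim,SXH}; Lemma~\ref{lem:disc} is a matrix version at finite block length. Lemma~\ref{lem:glue} is a planar case of the disc theorems of Poletsky \cite{Pol} and of Bu and Schachermayer \cite{BS}, and our treatment of the defect is modeled on the disc formulas of \cite{LS,MS}. The geometry in Section~\ref{sec:closed} was suggested by Baernstein's circular symmetrization \cite{Baer}.

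\section{Characterization of the Largest Feedback Capacity}

\subsection{Notation}
We write $\mathbb D$ for the open unit disc, $\mathbb T$ for the unit circle, and $\av{f}$ for the mean of $f$ over $\mathbb T$. A function is called \emph{real} if $f(\bar z)=\overline{f(z)}$. Outer functions are normalized to be positive at $0$. Standard facts on subharmonic functions are in \cite{Ran}.

For $u\in\mathcal U$, the function $M_u$ is continuous, nondecreasing and convex in $\log r$. It satisfies $M_u(0)=0$ and $M_u(r)\le M_u(1)+m_u\log^+r$. Hence $M_u^*$ is nonnegative, nonincreasing and continuous on $(0,\infty)$, and
\begin{equation}\label{growth}
M_u^*(y)\le\frac{m_u}2\log^+\frac1y+\text{const}.
\end{equation}
The function $\Cb$ is finite, concave and nondecreasing in $(\kappa,\delta)$, so it is continuous in $\kappa>0$. If $s\sim\mu$ and $s'\sim\mu'$ can be coupled so that $s'\le cs$, then rescaling $\lambda$ gives
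\begin{equation}\label{compare}
\Cb(\mu,\delta,\kappa)\le\Cb(\mu',\delta,c\kappa).
\end{equation}

\subsection{A Bound for Every Block Length}
We first show R1). The next lemma turns a pair $(\bB,K_Z)$ into an analytic family of matrices in which $K_Z$ no longer appears separately.

\begin{lemma}\label{lem:disc}
Let $K\succ0$, $K_Z\succeq0$ and $K_Y=(I+\bB)K(I+\bB)^T+K_Z$. There is a matrix function $\Phi$, analytic near $\overline{\mathbb D}$, such that
\begin{equation}
\Phi(0)=\bB,\qquad |\det(I+\Phi)|^2=\frac{\det K_Y}{\det K}\ \text{ on }\mathbb T,\qquad \av{\tr\Phi K\Phi^*}=\tr(\bB K\bB^T+K_Z).
\end{equation}
\end{lemma}

\begin{proof}
The matrix $T=K_Y^{-1/2}(I+\bB)K^{1/2}$ satisfies $TT^T\preceq I$. Write $T=P_1\operatorname{diag}(t_j)P_2$, with $P_1,P_2$ orthogonal and $0\le t_j\le1$. Put
\[
U(z)=P_1\operatorname{diag}\Big(\frac{t_j+z}{1+t_jz}\Big)P_2,\qquad \Phi(z)=K_Y^{1/2}U(z)K^{-1/2}-I,
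\]
where a diagonal entry with $t_j=1$ is the constant $1$. Then $U(0)=T$ and $U$ is unitary on $\mathbb T$, which gives the first two claims. Since $\av U=T$,
\[
\av{\tr\Phi K\Phi^*}=\av{\|K_Y^{1/2}U-K^{1/2}\|_F^2}=\tr K_Y-2\tr\big((I+\bB)K\big)+\tr K=\tr(\bB K\bB^T+K_Z).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:block}
For every $n$, $K_n\succ0$, $u\in\mathcal U$ and $\lambda>0$,
\begin{equation}\label{block}
\frac1nC_n^{fb}(\kappa)\le\lambda\kappa+\frac1n\sum_{j=1}^nM_u^*(\lambda s_{j,n}).
\end{equation}
That is, $\frac1nC_n^{fb}(\kappa)\le\Cb(\mu_n,0,\kappa)$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:disc} to a maximizer of (\ref{cp}). Let $\beta_j(z)$ be the eigenvalues of $\Phi(z)$, and let $\sigma_1(z)\ge\dots\ge\sigma_n(z)$ be its singular values.

Take an open disc containing the eigenvalues of $\Phi(z)$ for all $z\in\overline{\mathbb D}$. On it, the Riesz decomposition gives $u(w)=\re F(w)+\int\log|w-w'|\,\nu(dw')$, with $F$ analytic and $\nu$ a finite positive measure of compact support. Therefore
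\[
\sum_ju(\beta_j(z))=\re\tr F(\Phi(z))+\int\log|\det(\Phi(z)-w'I)|\,\nu(dw').
\]
By the mean value property and Jensen's formula, the mean of this expression over $\mathbb T$ is at least its value at $z=0$. All eigenvalues of $\Phi(0)=\bB$ vanish, so
\begin{equation}\label{submean}
\Big\langle\sum_ju(\beta_j)\Big\rangle\ge nu(0)=0 .
\end{equation}

At each point of $\mathbb T$,
\begin{align*}
\log|\det(I+\Phi)|+\sum_ju(\beta_j)&\le\sum_jM_u(|\beta_j|)\overset{(a)}{\le}\sum_jM_u(\sigma_j)\\
&\le\sum_j\big\{\lambda s_{j,n}\sigma_j^2+M_u^*(\lambda s_{j,n})\big\}\overset{(b)}{\le}\lambda\tr\Phi K_n\Phi^*+\sum_jM_u^*(\lambda s_{j,n}).
\end{align*}
Step $(a)$ is Weyl's majorant theorem \cite[Ch.~II]{Bhatia}, which holds for every nondecreasing function that is convex in $\log r$. Step $(b)$ holds because the trace of a product of two positive semidefinite matrices is at least the sum of the products of their oppositely ordered eigenvalues. Now average over $\mathbb T$, and use (\ref{submean}) and Lemma~\ref{lem:disc}.
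\end{proof}

\begin{remark}
The choice $u=0$ gives $M_u(r)=\log(1+r)\le\frac12\log(1+\alpha r^2)+\frac12\log(1+1/\alpha)$. The choice $u=\frac1\alpha\log|1-\alpha w|$ gives $M_u(r)\le\frac12(1+1/\alpha)\log(1+\alpha r^2)$, by concavity of the logarithm. Minimizing (\ref{block}) over $\lambda$ then yields the two bounds (\ref{cy}). For $\alpha=1$ these are the half-bit and factor-of-two bounds.
\end{remark}

\subsection{Time-Invariant Noise Approaches the Bound}
We turn to R2). Let $H(z)=\sum_jh_jz^j$ be real, bounded and analytic in $\mathbb D$, with $H(0)\neq0$ and with $|H|$ bounded away from zero on $\mathbb T$. Define
\begin{equation}
V^H_t=\sum_{j=0}^{t-1}h_jW_{t-j},\qquad W_1,W_2,\dots\ \text{independent } N(0,1).
\end{equation}
This is a time-invariant noise whose initial state is known to be zero.

\begin{lemma}\label{lem:lti}
The noise $V^H$ has profile $(\mu,\delta)$, where $\mu$ is the distribution of $|H|^2$ on $\mathbb T$ and $\delta=\av{\log|H|}-\log|H(0)|$. Let $G$ be real, bounded and analytic, with $G(0)=0$. If $\tau>0$ and $\av{|G|^2}+\tau<\kappa$, then
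\begin{equation}\label{lti}
\liminf_n\frac1nC_n^{fb}(\kappa)\ge\frac12\av{\log(|H+G|^2+\tau)}-\log|H(0)| .
\end{equation}
If $H$ is outer, the same statements hold for the stationary noise with spectral density $|H|^2$.
\end{lemma}

\begin{proof}
Let $T_n(F)$ be the lower triangular Toeplitz matrix of a bounded analytic function $F$. Its norm is at most $\sup|F|$. By the Avram--Parter theorem \cite[Ch.~5]{BoS}, its singular values are asymptotically distributed as $|F|$ on $\mathbb T$.

Here $K_n=T_n(H)T_n(H)^T$ and $\det K_n=H(0)^{2n}$. The profile follows from the identity
\begin{equation}\label{logplus}
\log^+(s_-/s)=\log\max(s,s_-)-\log s .
\end{equation}
Choose $\bB=T_n(G)T_n(H)^{-1}$ and $K_Z=\tau I$. The power is at most $\av{|G|^2}+\tau$, and the output covariance is $T_n(H+G)T_n(H+G)^T+\tau I$. This gives (\ref{lti}).

In the stationary case, $K_n$ exceeds $T_n(H)T_n(H)^T$ by a positive semidefinite matrix of trace $o(n)$, and $\bB=T_n(G/H)$ has bounded norm. The power therefore grows by $o(1)$, and the output covariance does not decrease. The eigenvalues of $K_n$ lie in $[s_-,s_+]$, and Szeg\H o's theorem \cite[Ch.~5]{BoS} gives $\mu_n\to\mu$ and $\frac1{2n}\log\det K_n\to\log H(0)$.
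\end{proof}

The next lemma is essentially known \cite{Pol,BS}. We include the proof because we need real coefficients. In it, $z$ and $y$ are independent and uniform on $\mathbb T$.

\begin{lemma}\label{lem:glue}
(i) Let $\Gamma(z,y)=a_0(z)+\sum_{k=1}^da_k(z)y^k$, where $a_0$ is a polynomial and $a_1,\dots,a_d$ are bounded and measurable. There are polynomials $b_j$, uniformly bounded on $\mathbb T$, such that $b_j(0)=a_0(0)$ and $(z,b_j(z))\to(z,\Gamma(z,y))$ in distribution. If all $a_k$ are real, the $b_j$ can be taken real.

(ii) Let $q:\mathbb C\to\mathbb R$ be continuous and bounded below. Define $E(w)=\inf_b\av{q(w+b)}$, the infimum being over complex polynomials with $b(0)=0$. Then $E$ is finite and subharmonic, and $E\le q$.
\end{lemma}

\begin{proof}
(i) Replace $a_1,\dots,a_d$ by their Fej\'er means of order $j$, and substitute $y=z^N$ with $N>j$. The result is a polynomial with value $a_0(0)$ at the origin. Fej\'er means preserve bounds and reality, and converge in $L^1$. Also $(z,z^N)\to(z,y)$ in distribution as $N\to\infty$. A diagonal choice of $N$ proves the claim.

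(ii) Clearly $\inf q\le E\le q$. As an infimum of continuous functions, $E$ is upper semicontinuous. Fix $w$, $\rho>0$, and a continuous function $v(z)>E(w+\rho z)$ on $\mathbb T$. By compactness, we can divide $\mathbb T$ into finitely many arcs and assign one polynomial to each, so that the polynomial $b_z$ assigned to $z$ satisfies $\av{q(w+\rho z+b_z(\cdot))}<v(z)$. Part (i), with $\Gamma(z,y)=\rho z+b_z(y)$, gives $E(w)\le\av v$. Taking the infimum over $v$ gives the submean inequality.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $\mu$ have compact support in $(0,\infty)$, and let $0\le\delta<\infty$ and $\kappa>0$.

(a) Every Gaussian noise with profile $(\mu,\delta)$ satisfies $\limsup_n\frac1nC_n^{fb}(\kappa)\le\Cb(\mu,\delta,\kappa)$.

(b) For every $R<\Cb(\mu,\delta,\kappa)$, some noise $V^H$ with profile exactly $(\mu,\delta)$ satisfies $\liminf_n\frac1nC_n^{fb}(\kappa)\ge R$. If $\delta=0$, so does some stationary noise with this profile.
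\end{theorem}

\begin{proof}
(a) Fix $u$ and $\lambda$. By (\ref{growth}), there is a constant $c$ such that, for all $s>0$,
\[
M_u^*(\lambda s)\le\min\{M_u^*(\lambda s),c\}+\frac{m_u}2\log^+\frac{s_-}s .
\]
The first term on the right is bounded and continuous. Insert this in (\ref{block}) and let $n\to\infty$.

(b) We define an auxiliary maximization, show by duality that its value is essentially at least $\Cb-\delta$, and then realize that value on a channel.

\emph{Step 1: the auxiliary problem.} Fix $\eta>0$ and $0<\kappa_0<\kappa$, and choose $\epsilon\in(0,1)$ with $\kappa_0+\epsilon s_+<\kappa$. Round $s\sim\mu$ upward, by a factor of at most $1+\eta$, to finitely many levels $s_1<\dots<s_k$. Let $p_1,\dots,p_k>0$ be their probabilities, and let $\mu'$ be the rounded distribution. Put
\[
f(w)=\tfrac12\log(|1+w|^2+\epsilon),\qquad f_0=\min f=\tfrac12\log\epsilon .
\]

A \emph{design} is a random triple $(\beta,\ell,\chi)\in\mathbb C\times\{1,\dots,k\}\times\{0,1\}$. The only requirement is that the distribution of $\beta$ be a finite mixture of distributions of variables $b(y)$, where $b$ is a complex polynomial with $b(0)=0$. The reward, power and cost of the design are the expectations of the following entries:
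\[
\begin{array}{c|ccc}
&\text{reward}&\text{power}&\text{cost}\\\hline
\chi=0&f(\beta)&s_\ell|\beta|^2&0\\
\chi=1&f_0&s_\ell&\log^+|\beta|
\end{array}
\]
If $\delta=0$, only $\chi=0$ is allowed, and the cost and its multiplier are omitted below.

Let $\mathcal R(p',\kappa',\delta')$ be the supremum of the reward over designs with $\ell\sim p'$, power at most $\kappa'$ and cost at most $\delta'$. Mixtures of designs are designs, so $\mathcal R$ is concave. It is finite, because $(\beta,\chi)=(0,0)$ is feasible and $f(w)\le1+|w|^2$.

\emph{Step 2: duality.} We claim that
\begin{equation}\label{dual}
\Cb(\mu',\delta,\kappa_0)\le\mathcal R(p,\kappa_0,\delta)+\delta .
\end{equation}
The point $(p,\kappa_0,\delta)$ is in the relative interior of the domain of $\mathcal R$. Hence there are $\psi_i\in\mathbb R$ and $\lambda,\gamma\ge0$ such that
\begin{equation}\label{super}
\mathcal R(p',\kappa',\delta')\le\sum_ip_i'\psi_i+\lambda\kappa'+\gamma\delta'
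\end{equation}
everywhere, with equality at $(p,\kappa_0,\delta)$. The design $\beta=\rho y$, $\chi=0$ has reward at least $\log\rho$, so $\lambda>0$. Define
\[
q(w)=\min_i\ \min\big\{\psi_i+\lambda s_i|w|^2-f(w),\ \ \psi_i+\lambda s_i+\gamma\log^+|w|-f_0\big\},
\]
omitting the second entry if $\delta=0$. This function is continuous and bounded below.

Apply (\ref{super}) to the design with $\beta=b(y)$ and with $(\ell,\chi)$ attaining the minimum in $q(\beta)$. This gives $\av{q(b)}\ge0$ for every polynomial with $b(0)=0$. The function $E$ of Lemma~\ref{lem:glue} therefore has $E(0)\ge0$. So $u=E-E(0)$ is subharmonic, $u(0)=0$ and $u\le q$. In particular,
\begin{equation}\label{cert}
\log|1+w|+u(w)\le\psi_i+\lambda s_i|w|^2\qquad\text{for all }w\text{ and }i .
\end{equation}

Suppose $\delta>0$. Then $u\le\gamma\log^+|w|+\text{const}$, so $u\in\mathcal U$ and $m_u\le1+\gamma$. By (\ref{cert}), $M_u^*(\lambda s_i)\le\psi_i$. Together with equality in (\ref{super}), this proves (\ref{dual}).

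Suppose $\delta=0$. We know only that $u\le\lambda s_1|w|^2+\text{const}$, so we modify $u$ far from the origin. For $\eta'>0$ and large $\rho$, put
\[
L(w)=(\lambda+\eta')s_1\rho^2\big(1+2\log(|w|/\rho)\big)\le(\lambda+\eta')s_1|w|^2 .
\]
Then $L>u$ near $|w|=\rho$. Hence the function $\tilde u$, equal to $\max(u,L)$ on $|w|\le\rho$ and to $L$ elsewhere, belongs to $\mathcal U$. For large $\rho$,
\[
\log|1+w|+L(w)\le(\lambda+2\eta')s_1|w|^2\qquad\text{for all }w .
\]
Indeed, the left side is negative for $|w|\le\rho/e$, and $\log(1+|w|)\le\eta's_1|w|^2$ for $|w|\ge\rho/e$. Taking $w=0$ in (\ref{cert}) shows $\psi_i\ge0$. Thus $M^*_{\tilde u}((\lambda+2\eta')s_i)\le\psi_i$, and letting $\eta'\to0$ proves (\ref{dual}).

\emph{Step 3: placing a design on the circle.} Choose a design with reward above $\mathcal R(p,\kappa_0,\delta)-\eta$. By mixing it slightly with $(\beta,\chi)=(0,0)$, we may assume that its power is below $\kappa_0$ and, if $\delta>0$, that its cost is below $\delta$.

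Divide the upper half circle into arcs in proportion to the weights of the mixture that defines $\beta$. On each arc let $\Gamma(z,\cdot)$ be the corresponding polynomial, and on the reflected arc use the conjugate coefficients. Lemma~\ref{lem:glue}(i) gives uniformly bounded real polynomials $b$, with $b(0)=0$, whose distributions on the upper half circle converge to that of $\beta$.

We next define $\ell$ and $\chi$ as functions on the upper half circle. Cut the plane into small cells whose boundaries have $\beta$-probability zero. Split the preimage under $b$ of each cell in the proportions prescribed by the design. Then correct $\ell$ on a set of small measure, so that its distribution is exactly $p$, and extend $\ell,\chi$ to $\mathbb T$ by reflection.

The entries of the table are continuous in $\beta$ and invariant under conjugation. So we can fix $(b,\ell,\chi)$ on $\mathbb T$ whose mean reward, power and cost satisfy the same strict inequalities as the design.

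\emph{Step 4: the noise and the input.} Choose an even function $Q$ on $\mathbb T$ with distribution $\mu$ and with $Q\le s_\ell$. This is done by undoing the rounding on each set $\{\ell=i\}$. Let $H_o$ and $O$ be the real outer functions with
\[
|H_o|^2=Q,\qquad |O|=\begin{cases}1,&\chi=0,\\ \min(1,1/|b|),&\chi=1.\end{cases}
\]
Then $O(0)=e^{-d}$, where $d\le\delta$ is the mean cost.

The Schur algorithm \cite[Ch.~I]{Gar} gives real finite Blaschke products $\Pi_j$ that share their first $j$ Taylor coefficients with $O$. If $O=1$, take $\Pi_j=1$. Thus $\Pi_j(0)=e^{-d}$ and $\Pi_j\to O$ weakly in $L^2$. Both functions have modulus one on $\{\chi=0\}$, so the convergence is strong on that set. Put $c=e^{d-\delta}$ and
\[
\Pi(z)=\frac{c-z}{1-cz},\qquad H=H_o\Pi_j\Pi,\qquad G=H_o\,b\,O\,\Pi ,
\]
where $\Pi=1$ if $c=1$.

We have $|H|^2=Q$ and $H(0)=H_o(0)e^{-\delta}$, so $V^H$ has profile $(\mu,\delta)$. If $\delta=0$, then $H=H_o$ is outer. Pointwise, $|G|^2$ is at most the power entry of the table, so $\av{|G|^2}<\kappa_0$. Finally, $G/H=bO/\Pi_j$ tends to $b$ in $L^2$ on $\{\chi=0\}$, while $f\ge f_0$ everywhere.

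For large $j$, Lemma~\ref{lem:lti} with $\tau=\epsilon s_+$, followed by (\ref{dual}) and (\ref{compare}), gives
\[
\liminf_n\frac1nC_n^{fb}(\kappa)\ge\av{f(G/H)}+\delta\ge\mathcal R(p,\kappa_0,\delta)+\delta-\eta\ge\Cb\Big(\mu,\delta,\frac{\kappa_0}{1+\eta}\Big)-\eta .
\]
Let $\eta\to0$ and $\kappa_0\to\kappa$, and use the continuity of $\Cb$ in $\kappa$.
\end{proof}

\begin{remark}\label{rem:opt}
Let $\mu$ be the empirical distribution of a finite list of eigenvalues, and take a stationary noise from part (b). Along block lengths $n$ that are multiples of the length of the list, replace the ordered eigenvalues of $K_n$ by the repeated list. This changes $K_n$ by $o(n)$ in trace norm. The strategy of Lemma~\ref{lem:lti} has $\|\bB\|$ bounded and $K_Z=\tau I$, so its rate and power change by $o(1)$. Hence Theorem~\ref{thm:block} is the smallest bound that depends only on $\mu_n$ and $\kappa$.
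\end{remark}

\subsection{A Closed Form and Its Range of Validity}\label{sec:closed}
We now derive R3), starting with some preliminary calculations. Assume that the support of $\mu$ is an interval or a point. Let $Q_*(\omega)$ be the quantile of $\mu$ at level $|\omega|/\pi$. It is continuous, even, and nondecreasing on $[0,\pi]$. Let $H_*$ be the outer function with $|H_*|^2=Q_*$. For $0<\omega<\pi$ and $0<t\le1$, define the phases
\begin{align}
\vartheta_*(\omega)&=-\arg H_*(e^{i\omega})=\frac1{2\pi}\int_0^\pi\log\Big|\frac{\sin\frac12(\omega+\omega')}{\sin\frac12(\omega-\omega')}\Big|\,d\log Q_*(\omega')\ge0\quad\text{a.e.},\\
\vartheta_t(\omega)&=-\arg(1-te^{i\omega})=\arctan\frac{t\sin\omega}{1-t\cos\omega}.
\end{align}
The phase $\vartheta_t$ is strictly increasing in $t$, and $\vartheta_1=(\pi-\omega)/2$. Since $\arg H_*\le0$ in the upper half disc, $H_*$ is nonincreasing on $(-1,1)$.

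Put $a=e^{-\delta}$ and $H(z)=H_*(z)\frac{a-z}{1-az}$, so that $H=H_*$ when $\delta=0$. By monotonicity, there is a unique $x\in(0,a)$ with $\kappa=(x^{-2}-1)H(x)^2$. Explicitly,
\begin{equation}\label{xeq}
\kappa=\frac{1-x^2}{x^2}\Big(\frac{a-x}{1-ax}\Big)^2\exp\Big\{\frac1\pi\int_0^\pi\frac{(1-x^2)\log Q_*(\omega)}{1-2x\cos\omega+x^2}\,d\omega\Big\}.
\end{equation}
Define
\begin{equation}
\xi=\frac{(1-x^2)H(x)}x,\qquad G(z)=-\frac{\xi z}{1-xz},\qquad b=-\frac GH .
\end{equation}
Then $\av{|G|^2}=\kappa$, $b(0)=0$, $b'(0)>0$, $b(x)=1$, and
\[
b'(x)=\frac1x+\frac x{1-x^2}-\frac{H'(x)}{H(x)}>0 .
\]
If $a<1$, then $b$ has a simple pole at $a$. On the upper half circle, $b(e^{i\omega})=r(\omega)e^{i\Theta(\omega)}$, where
\begin{equation}\label{polar}
r(\omega)=\frac{\xi}{|1-xe^{i\omega}|\sqrt{Q_*(\omega)}},\qquad \Theta=\pi-2\vartheta_a+\vartheta_x+\vartheta_*>0 .
\end{equation}
Here the branch of $\arg b$ on the upper half disc is the one that vanishes on $(0,a)$. The radius $r(\omega)$ decreases strictly, from $r_+=r(0)$ to $r_-=r(\pi)$.

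Suppose in addition that $Q_*$ is real analytic on $\mathbb T$, so that $H_*$ is analytic and zero-free near $\overline{\mathbb D}$. Put
\begin{equation}
\lambda_*=\frac1{2\kappa x\,b'(x)},\qquad \zeta(z)=\frac{2\lambda_*\xi^2}{1+x^2-x(z+1/z)},\qquad g(z)=\re\int_0^z\zeta\,\frac{db}b .
\end{equation}
The function $\zeta$ is injective in $\mathbb D$, has negative imaginary part in the upper half disc, and equals $2\lambda_*|G|^2$ on $\mathbb T$.

The only poles of $\zeta b'/b$ in $\overline{\mathbb D}$ are $x$, with residue $1$, and, if $a<1$, the point $a$, with residue $-\zeta(a)$. The residues are real, so $g$ is single valued. Write $L_t(z)=\log|(z-t)/(1-tz)|$, with $L_1=0$. Then $g-L_x+\zeta(a)L_a$ is harmonic near $\overline{\mathbb D}$, and its value at $0$ gives
\begin{equation}\label{meang}
\av g=\log(1/x)-\zeta(a)\delta .
\end{equation}
Along $\mathbb T$ we have $dg=\zeta\,d\log r$. Hence there is a function $\Lambda$ on $[r_-,r_+]$ with
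\begin{equation}\label{Lam}
g(e^{\pm i\omega})=\Lambda(r(\omega)),\qquad r\Lambda'(r)=\zeta(e^{i\omega})\ \text{ at }r=r(\omega).
\end{equation}

\begin{theorem}\label{thm:closed}
Let the support of $\mu$ be a compact interval or a point in $(0,\infty)$, and let $0\le\delta<\infty$ and $\kappa>0$. Let $H$ and $x$ be as above.

(a) The noise $V^H$ has profile $(\mu,\delta)$ and satisfies $\liminf_n\frac1nC_n^{fb}(\kappa)\ge\log(1/x)$. If $\delta=0$, so does the stationary noise with spectral density $Q_*$.

(b) If
\begin{equation}\label{phase}
\vartheta_*+\vartheta_x\le2\vartheta_a\qquad\text{a.e. on }(0,\pi),
\end{equation}
then $\Cb(\mu,\delta,\kappa)=\log(1/x)$, and the noises in (a) attain this value. If $\vartheta_*\le\vartheta_a$, then (\ref{phase}) holds at every power.

(c) If $Q_*$ is real analytic on $\mathbb T$ and (\ref{phase}) fails, then $\Cb(\mu,\delta,\kappa)>\log(1/x)$.
\end{theorem}

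\begin{proof}
(a) The function $H+G$ equals $H(0)$ at $0$ and vanishes at $x$. Jensen's formula gives $\av{\log|H+G|}\ge\log H(0)+\log(1/x)$. Apply Lemma~\ref{lem:lti} to the function $G$ associated with a slightly smaller power, and pass to the limit.

In particular, $\Cb\ge\log(1/x)$ by Theorem~\ref{thm:main}(a). In the rest of the proof we replace $\log|1+w|$ by $\log|1-w|$ in Definition~\ref{def:Cb}. The substitution $w\mapsto-w$ shows that this does not change $\Cb$.

(b) \emph{Step 1: reduction.} We may assume that $a<1$, that $Q_*$ is analytic, and that (\ref{phase}) is strict on $(0,\pi)$. To see this, take $\rho<1$ and replace $(H_*,a,x)$ by $(H_*(\rho\,\cdot),\rho a,\rho^2x)$.

The Poisson integral of an odd measure that is nonnegative on $(0,\pi)$ is nonnegative on the upper half disc. Applied to $d\log Q_*$, this shows that the new spectrum is monotone. Applied to $2\vartheta_a-\vartheta_x-\vartheta_*$, and combined with $\vartheta_{\rho^2x}<\vartheta_{\rho x}$, it shows that the new triple satisfies (\ref{phase}) strictly.

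The new defect exceeds $\delta$. As $\rho\to1$, the new spectrum tends uniformly to $Q_*$, and the power given by (\ref{xeq}) tends to $\kappa$. By (\ref{compare}) and the monotonicity and continuity of $\Cb$, the bound $\Cb\le\log(1/x)$ passes to the limit.

\emph{Step 2: $b$ is conformal.} Now $0<\Theta<\pi$ on $(0,\pi)$, and $\Theta(0)=\Theta(\pi)=\pi$. Since $r(\omega)$ is strictly decreasing, $b(\mathbb T)$ is a Jordan curve, traversed clockwise. It bounds the compact set
\[
J=\{r(\omega)e^{it}:\ 0\le\omega\le\pi,\ \Theta(\omega)\le t\le2\pi-\Theta(\omega)\}.
\]
The function $b$ has exactly one pole in $\mathbb D$. By the argument principle, it maps $\mathbb D$ conformally onto the complement of $J$ in the Riemann sphere. It maps the upper half disc into the upper half plane, the segment $(-1,0)$ onto $(-r_-,0)$, and the segment $(a,1)$ onto $(-\infty,-r_+)$.

\emph{Step 3: the subharmonic function.} Define
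\[
\phi(w)=\begin{cases}g(b^{-1}(w)),&w\notin J,\\ \Lambda(|w|),&w\in J,\end{cases}\qquad u(w)=\phi(w)-\log|1-w| .
\]
Outside $J$, the function $u$ is harmonic, because the residue at $x$ is $1$. There, in polar coordinates $w=re^{it}$,
\begin{equation}\label{grad}
r\,\partial_r\phi-i\,\partial_t\phi=\zeta(b^{-1}(w)).
\end{equation}
In the interior of $J$, the function $u$ is subharmonic. Indeed, $\zeta(e^{i\omega})$ and $r(\omega)$ both decrease in $\omega$, so $\Lambda$ is convex in $\log r$.

By (\ref{Lam}) and (\ref{grad}), the values and gradients of the two pieces agree on $\partial J$. Green's formula shows that $u$ is subharmonic across the two analytic arcs of $\partial J\setminus\{-r_\pm\}$. The two remaining points are removable by continuity. Since $u(0)=0$ and $\phi(w)=\zeta(a)\log|w|+O(1)$ at infinity, we have $u\in\mathcal U$ and $m_u=\zeta(a)$.

\emph{Step 4: $M_u$ is concave in $r^2$.} By (\ref{grad}), $\partial_t\phi\ge0$ in the upper half plane, so $M_u(r)=\phi(-r)$. As $r$ increases from $0$ to $\infty$, let $z$ move from $0$ to $-1$, then along the upper half circle to $1$, and then from $1$ to $a$, with $|b(z)|=r$. Then
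\[
\frac{dM_u}{d(r^2)}=\frac{\zeta(z)}{2|b(z)|^2}.
\]
On the half circle this equals $\lambda_*Q_*(\omega)$, which does not increase along the path.

On the two real segments, $|b|^2/\zeta=|b|\,\Xi$, where
\[
\Xi(z)=-\frac{b(z)}{\zeta(z)}=\frac{x-z}{2\lambda_*\xi H(z)}
\]
is positive. The function $\Xi$ is real on the diameter, has $\im\Xi\le0$ on the upper half circle, and has a positive residue at its only pole $a$. By the maximum principle, $\im\Xi\le0$ in the upper half disc, and hence $\Xi'\le0$ on both segments. Both are traversed leftward, so $|b|\,\Xi$ increases along them. This proves the concavity.

\emph{Step 5: evaluation.} By Step 4, the function $M_u(r)-\lambda_*Q_*(\omega)r^2$ is maximal at $r=r(\omega)$. That is, $M_u^*(\lambda_*Q_*)=g-\lambda_*|G|^2$ on $\mathbb T$. Using (\ref{meang}),
\[
\Cb\le\lambda_*\kappa+\av{g-\lambda_*|G|^2}+\zeta(a)\delta=\log(1/x).
\]
The last assertion of (b) follows from $\vartheta_x<\vartheta_a$.

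(c) Suppose that $\Cb=\log(1/x)$. We deduce (\ref{phase}).

\emph{Step 1: an optimal pair.} Let $(u_j,\lambda_j)$ be a minimizing sequence in (\ref{Cb}). All three terms there are nonnegative. Hence $\lambda_j$ is bounded, $m_{u_j}$ is bounded if $\delta>0$, and $M_{u_j}(r)\le\lambda_js_+r^2+\text{const}$. By the maximum principle, the $u_j$ are locally uniformly bounded above.

Since $u_j(0)=0$, the compactness theorem for subharmonic functions \cite[Thm.~4.1.9]{Hor} gives a subsequence that converges in $L^1_{loc}$ to a subharmonic function, which is nonnegative at $0$. Subtract its value at $0$ and call the result $u$. We may also assume $\lambda_j\to\lambda$.

Then $M_u\le\liminf M_{u_j}$ and $m_u\le\liminf m_{u_j}$. Since $M_u$ is unbounded, $\lambda>0$. By Fatou's lemma,
\begin{equation}\label{attain}
\lambda\kappa+\int M_u^*(\lambda s)\,\mu(ds)+m_u\delta\le\log(1/x).
\end{equation}
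If $\delta=0$, then $m_u$ may be infinite, and the terms $m_u\delta$ and $m_uL_a$ are read as zero.

\emph{Step 2: the cases of equality.} Let $\phi=\log|1-w|+u$. The function $g_0=\phi\circ b-L_x+m_uL_a$ is bounded above near $x$ and, if $a<1$, near $a$. It therefore extends subharmonically to $\mathbb D$. Its upper boundary limits are at most $M_u(|b|)$. Hence
\begin{equation}\label{chain}
\log(1/x)-m_u\delta=g_0(0)\le\av{M_u(|b|)}\le\lambda\kappa+\int M_u^*(\lambda s)\,\mu(ds).
\end{equation}
By (\ref{attain}), both inequalities are equalities.

With $(u,\lambda)$ fixed, (\ref{chain}) remains valid when $\kappa$ is varied, and also when $\delta$ is varied if $\delta>0$. So $\lambda$ and $m_u$ are the corresponding partial derivatives of $\log(1/x)$. Differentiating (\ref{xeq}) gives
\[
d\log\kappa=-2b'(x)\,dx+\frac{2(1-x^2)}{(a-x)(1-ax)}\,da .
\]
It follows that $\lambda=\lambda_*$ and, if $\delta>0$, that $m_u=\zeta(a)$.

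The second equality in (\ref{chain}) says that $M_u(r)-\lambda_*Q_*(\omega)r^2$ is maximal at $r(\omega)$. Since $M_u$ is convex in $\log r$, it is differentiable there, with $rM_u'(r)=\zeta(e^{i\omega})$. By (\ref{Lam}), $M_u-\Lambda$ is constant on $[r_-,r_+]$.

The first equality in (\ref{chain}) says that $g_0$ is the Poisson integral of $M_u(|b|)$. Hence $g_0$ and $g-L_x+\zeta(a)L_a$ differ by a constant. They agree at $0$, so $\phi\circ b=g$.

\emph{Step 3: $b$ is injective.} Suppose that $b(z_1)=b(z_2)$ with $z_1\ne z_2$. Since $b$ is open, we may assume that neither point is critical or belongs to $\{0,x,a\}$. The two local inverses of $b$ satisfy $g(z_1(w))=\phi(w)=g(z_2(w))$. Applying $2w\partial_w$ gives $\zeta(z_1)=\zeta(z_2)$, which contradicts the injectivity of $\zeta$.

An injective real function takes real values only on the real axis. Since $b'(0)>0$, the function $b$ maps the upper half disc into the upper half plane. Thus $\Theta\le\pi$, which by (\ref{polar}) is (\ref{phase}).
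\end{proof}

\begin{corollary}\label{cor:ex}
(i) Let $V_t=W_t-cW_{t-1}$, with $W_0=0$, $c>0$ and $c\ne1$. At every power, this noise has the largest feedback capacity among all Gaussian noises with its profile. The value is $\log(1/x)$, where
\[
\kappa x^2=(1-x^2)(1-cx)^2,\qquad 0<x<\min(1,1/c).
\]
For $c<1$, the same holds for the stationary version of the noise.

(ii) Let $V_t=-cV_{t-1}+W_t$ be stationary, with $0<c<1$, and let $x\in(0,1)$ solve $\kappa x^2(1+cx)^2=1-x^2$. This noise has the largest feedback capacity for its profile if and only if $c(2+x)\le1$. In particular, if $c\ge1/2$, then at every power some rearrangement of its spectral density has strictly larger feedback capacity.
\end{corollary}

\begin{proof}
(i) If $c<1$, then $a=1$ and $\vartheta_*=\vartheta_c\le\vartheta_1$. If $c>1$, then $a=1/c$, $H_*=c(1-az)$ and $\vartheta_*=\vartheta_a$. In both cases $H=1-cz$, and Theorem~\ref{thm:closed}(b) applies.

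(ii) Here $H_*=1/(1+cz)$, and the feedback capacity is known to equal $\log(1/x)$ \cite{Kim,SKH,SH}. On the upper half circle, $\im b$ is a positive multiple of $1-cx+2c\cos\omega$. Hence (\ref{phase}) is equivalent to $c(2+x)\le1$. Apply Theorem~\ref{thm:closed}(b),(c) and Theorem~\ref{thm:main}(b).
\end{proof}

For example, take $c=1/2$ and $\kappa=1$ in (i). Then $C(\kappa)\approx0.405$ nats, and the half-bit and factor-of-two bounds are about $0.752$ and $0.811$. The exact maximum over all noises with this profile, stationary or not, is about $0.546$.

\subsection{PO-SS Realizations and the Value of the Initial State}
Finally we show R4). As in \cite{CKL}, let
\begin{equation}
S_{t+1}=A_tS_t+B_tW_t,\qquad V_t=C_tS_t+N_tW_t,\qquad R_t=N_tK_{W_t}N_t^T>0,
\end{equation}
where $S_t\in\mathbb R^{n_s}$ and $S_1,W_1,W_2,\dots$ are independent Gaussian vectors.

Let $\Sigma_t^\tau$ solve the Kalman filter DRE of the noise, with $R_t$ replaced by $R_t+\tau$. The innovations decomposition gives
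\[
\det(K_n+\tau I)=\prod_{t=1}^n\big(C_t\Sigma_t^\tau C_t^T+R_t+\tau\big),\qquad\tau\ge0 .
\]
Thus the first of the two DREs of \cite{CKL}, with one added parameter, determines $\mu_n$ and hence the bound of Theorem~\ref{thm:block}.

If the encoder and the decoder both know $S_1$, then (\ref{cp}) applies with the conditional covariance $K_{V^n|S_1}$ in place of $K_n$. Denote its value by $C_n^{fb}(\kappa\,|\,S_1)$.

\begin{corollary}\label{cor:state}
Suppose that a PO-SS noise has profile $(\mu,\delta)$, that $\sup_n\|K_n\|<\infty$, and that $\frac1nI(S_1;V^n)\to\iota<\infty$. Given $S_1$, the noise has profile $(\mu,\delta+\iota)$, and
\begin{equation}
\limsup_n\frac1nC_n^{fb}(\kappa\,|\,S_1)\le\Cb(\mu,\delta+\iota,\kappa).
\end{equation}
If $K_n=I$ for all $n$, the right side equals $\log(1/x)$, where
\begin{equation}\label{white}
\kappa=\frac{1-x^2}{x^2}\Big(\frac{a-x}{1-ax}\Big)^2,\qquad 0<x<a=e^{-\iota},
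\end{equation}
and a time-invariant realization with $n_s=1$ attains it.
\end{corollary}

\begin{proof}
The matrix $K_n-K_{V^n|S_1}$ is positive semidefinite and has rank at most $n_s$. By interlacing, the limiting eigenvalue distribution is unchanged. The defect follows from (\ref{logplus}) and
\[
I(S_1;V^n)=\tfrac12\log\big(\det K_n/\det K_{V^n|S_1}\big).
\]
Now apply Theorem~\ref{thm:main}(a).

If $K_n=I$, then $\vartheta_*=0$ and Theorem~\ref{thm:closed}(b) applies. Take $S_1,W_1,W_2,\dots$ independent $N(0,1)$, and
\[
S_{t+1}=aS_t+\sqrt{1-a^2}\,W_t,\qquad V_t=aW_t-\sqrt{1-a^2}\,S_t .
\]
This noise is white, and $I(S_1;V^n)=n\iota$. Given $S_1$, it equals $V^H$ plus a known mean, with $H=(a-z)/(1-az)$.
\end{proof}

\begin{remark}
Without feedback, knowledge of $S_1$ adds exactly $\iota$ to the capacity. With feedback, the value $\log(1/x)$ in (\ref{white}) has derivative $\big(1+(1+\kappa)^{-1/2}\big)^2$ at $\iota=0$, and it is concave in $\iota$. For white noise, one nat of information about the initial state is therefore worth at most four nats of feedback capacity. The constant four is approached as $\iota\to0$ and then $\kappa\to0$.
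\end{remark}

\section{Conclusion}
For eigenvalue distributions with compact support in $(0,\infty)$ and a finite defect, (\ref{Cb}) is the least upper bound on Gaussian feedback capacity in terms of the nonfeedback capacity function. The two features stressed in \cite{CKL} enter this bound differently. Time variation does not raise it, since time-invariant noise already approaches it. Knowledge of the initial state, under the assumptions of Corollary~\ref{cor:state}, enters through a single number, the rate at which the noise reveals that state. An explicit solution of (\ref{Cb}) when the phase condition fails remains open.

\end{document}
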